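\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\smCE}{\mathsf{smCE}}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\CalDist}{\mathsf{CalDist}}
\newcommand{\LowerCalDist}{\mathsf{LowerCalDist}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

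\title{Nearly Matching Bounds for Online Smooth Calibration\\ with Any Number of Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{ji2026} proved that every forecaster of $T$ binary outcomes can be forced to incur expected smooth calibration error $\frac{9}{155}\sqrt T$, which is the optimal order. We show that this order is special to problems with few classes. For every fixed number $K\ge4$ of classes, the minimax smooth calibration error lies between $\Omega(T^{1-2/(K-1)})$ and $O(T^{1-2/(K+1)})$, and already for five classes it is at least $T^{5/9-o(1)}$. The number of rounds needed for average error $\varepsilon$ is therefore $\varepsilon^{-K/2}$, up to a factor $O(\varepsilon^{-1/2})$ in either direction. The lower bounds hold for randomized forecasters against an oblivious adversary, and they carry over to calibration distance. Our adversary moves the outcome mean through a randomly pruned tree of points on a paraboloid, and the error is certified by a martingale of test functions. The same method gives a $T^{1-2/(K+2)-o(1)}$ lower bound for the classical $\ell_1$ calibration error. For two classes, it improves the bound of \citet{ji2026} to $\sqrt{(T+1)/32}$.
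\end{abstract}

\section{Introduction}
In sequential forecasting with $K$ classes, a forecaster announces a distribution $p_t$ over the classes in each of $T$ rounds. An adversary who does not see $p_t$ picks the class that occurs, which we identify with a vertex $x_t$ of the probability simplex. The forecasts are \emph{calibrated} if the outcomes average to $\alpha$ over the rounds with forecast $\alpha$, for every $\alpha$~\citep{foster1998}. The classical penalty for violating this condition is
\[
\ECE(x,p)=\sum_{\alpha}\Big\|\sum_{t:\,p_t=\alpha}(x_t-\alpha)\Big\|_1 .
\]
Because it separates forecasts that are arbitrarily close, ECE can be large for a forecaster that is almost calibrated. The \emph{smooth calibration error} of \citet{kakade2008} avoids this defect. It is defined by
\[
\smCE(x,p)=\sup_{f\in\cF}\sum_{t=1}^T\ip{f(p_t)}{x_t-p_t},
\]
where $\cF$ is the class of vector fields on the simplex whose size and Lipschitz constant are at most $1$.

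For $K=2$ the minimax rate is known. \citet{qiao2024} proved an $O(\sqrt T)$ upper bound and an $\Omega(T^{1/3})$ lower bound, and \citet{ji2026} raised the latter to $\frac{9}{155}\sqrt T$. Their proof uses only affine tests. With more classes the simplex has room for many more local tests, but exploiting them is difficult. The adversary has to move the outcome mean through many small regions, and each move gives the forecaster a chance to cancel the errors it made in the regions already visited. To our knowledge, no lower bound above $\sqrt T$ was known for randomized forecasters and any fixed $K$. We therefore ask:
\begin{center}
\emph{Does the $\sqrt T$ rate persist with more classes, and if not, what replaces it?}
\end{center}

We show that it does not persist. For every $K\ge3$, an oblivious adversary forces expected error $T^{\gamma_K-o(1)}$, where
\begin{equation}\label{eq:gamma}
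\gamma_K=1-\frac{2}{K-1+2^{4-K}} .
\end{equation}
This exceeds $1/2$ for all $K\ge5$. We also prove an upper bound of $O(T^{1-2/(K+1)})$ for $K\ge4$, so the minimax exponent is $1-2/K+O(K^{-2})$. For ten classes, for example, it lies between $0.778$ and $0.819$. We do not determine the exponent exactly for any $K\ge4$. In the binary case, where only the constant can be improved, we gain a factor of more than three over \citet{ji2026}, with an explicit outcome distribution that does not depend on the forecaster. Table~\ref{tab:rates} collects these bounds.

\paragraph{Notation.}
We write $\|\cdot\|$ for the $\ell_\infty$ norm and its operator norm, $|\cdot|$ for the Euclidean norm, and $s_+=\max\{s,0\}$. Lipschitz constants of vector fields are taken from $\ell_\infty$ to $\ell_1$. Throughout, $d=K-1$. Except in the expression $O(K^{-2})$, asymptotic notation treats $K$ as fixed.

\section{Related Work}

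\paragraph{Multiclass Calibration.}
Approachability gives ECE of order $T^{1-1/(K+1)}$ up to logarithmic factors~\citep{mannor2010}. \citet{hazan2012} proved a computational hardness result for smooth calibration and asked how many rounds calibration requires. \citet{gopalan2024} studied multiclass smooth calibration in the batch setting. When the accuracy $\varepsilon$ is fixed and the dimension grows, polynomially many rounds suffice for average ECE $\varepsilon$~\citep{peng2025,fishelson2025high,fishelson2026}. In that regime, sharp lower bounds are due to Zou for the simplex (see the account in \citealp{tang2026}) and to \citet{tang2026} for the cube and the ball. They concern ECE and require the dimension to grow with $1/\varepsilon$; for $d\le\varepsilon^{-2}$, Tang's bound is $\exp(\Omega(\sqrt d))$ rounds. We study the opposite regime, in which $K$ is fixed and $\varepsilon\to0$. Lower bounds for multicalibration~\citep{collina2026,huang2026} let the tests depend on a context, which our tests cannot do.

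\paragraph{Lower Bound Techniques.}
Playing blocks of independent outcomes at carefully ordered means goes back to \citet{qiao2021}. This approach was developed for binary ECE by \citet{dagan2025}, \citet{chen2026} and \citet{noarov2026}, the last of whom places the exponent between $0.58008$ and $0.60791$. Recursion across scales is also central to that line of work. We take the constant continuation after stopping from \citet{qiao2024}. From \citet{ji2026} we take the idea that a decreasing affine test charges the forecaster for leaving a mean that moves with the outcomes. Random trees appear in \citet{peng2025}, and Zou and \citet{tang2026} use random mean-zero tests that are hidden from the forecaster, which is close in spirit to our martingale of tests. The main new ingredient here is the pruned paraboloid of Lemma~\ref{lem:parab}, which works at arbitrarily many scales in a fixed dimension.

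\begin{table}[t]
\centering
\caption{Bounds on the minimax expected smooth calibration error. Upper bounds hold against adaptive adversaries. A lower bound for two classes also applies to more classes.}
\label{tab:rates}
\vspace{1ex}
\small
\begin{tabular}{llcccc}
\toprule
Type & Reference & $K=2$ & $K=3$ & $K=5$ & $K\ge6$\\
\midrule
Upper & \citet{qiao2024} & $O(\sqrt T)$ & & & \\
 & This work & $O(\sqrt T)$ & $O(\sqrt T\log T)$ & $O(T^{2/3})$ & $O(T^{1-2/(K+1)})$\\
\midrule
Lower & \citet{ji2026} & $0.058\sqrt T$ & $\Omega(\sqrt T)$ & $\Omega(\sqrt T)$ & $\Omega(\sqrt T)$\\
 & This work & $0.176\sqrt T$ & $\Omega(\sqrt T)$ & $T^{5/9-o(1)}$ & $\Omega(T^{1-2/(K-1)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}
We drop one coordinate of the simplex. Forecasts then lie in $\Delta=\{p\in[0,1]^d:\|p\|_1\le1\}$, and outcomes lie in $\{e_0,e_1,\dots,e_d\}$, where $e_0=0$ and $e_1,\dots,e_d$ is the standard basis. A forecaster computes $p_t$ from $x_1,\dots,x_{t-1}$ and a private random seed $\xi$. An \emph{adaptive} adversary may base $x_t$ on all earlier forecasts and outcomes. An \emph{oblivious} adversary draws the whole sequence $x$ in advance, independently of $\xi$. We denote the two minimax values of $\EE[\smCE(x,p)]$ by $V^{\rm adp}_{T,K}$ and $V^{\rm obv}_{T,K}$, so that $V^{\rm obv}_{T,K}\le V^{\rm adp}_{T,K}$.

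\begin{definition}[Smooth calibration error]
Let $\cF$ consist of all $f:\Delta\to\RR^d$ with $\|f(p)\|_1\le1$ and $\|f(p)-f(p')\|_1\le\|p-p'\|$ for all $p,p'$. The \emph{score} of a field $f$ is $\sum_t\ip{f(p_t)}{x_t-p_t}$, and $\smCE(x,p)$ is the supremum of the score over $\cF$.
\end{definition}

For $K=2$ this is exactly the definition used by \citet{ji2026}. Other choices of norms or coordinates change it by a factor depending only on $K$. The score of any field with $\sup_p\|f(p)\|_1\le1$ is at most $\ECE(x,p)$, so $\smCE\le\ECE$.

\begin{remark}[Distance-based measures]\label{rmk:dist}
Following \citet{blasiok2023} and \citet{qiao2024}, let $\LowerCalDist(x,p)$ be the infimum of $\sum_t\EE_{u\sim\mu_t}\|p_t-u\|_1$ over finitely supported distributions $\mu_t$ on $\Delta$ with $\sum_t\mu_t(\alpha)(x_t-\alpha)=0$ for all $\alpha$. Restricting to point masses defines $\CalDist(x,p)$. For $f\in\cF$, the map $u\mapsto\ip{f(u)}{x_t-u}$ is $2$-Lipschitz, and its expectations under the $\mu_t$ sum to zero. Hence $\smCE\le2\,\LowerCalDist\le2\,\CalDist$.
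\end{remark}

\section{Adversaries and Lower Bounds}
Both of our adversaries draw a test function together with the outcomes. The forecaster cannot see the future, so in each round the final test may be replaced by its current conditional expectation. These conditional expectations form a martingale. We arrange that the martingale always points from every possible forecast toward the current outcome mean, so that no deviation from the mean can reduce the expected score. Section~\ref{sec:binary} shows the idea for two classes, and Section~\ref{sec:multi} treats the general case.

\subsection{Binary Adversary}\label{sec:binary}
Let $a_1=1$ and $a_{n+1}=a_n+1/(4a_n)$. Put $\lambda_t=1/(2a_{T-t})$ for $t<T$ and $\lambda_T=1$. Starting from $q_1=1/2$, the adversary draws
\begin{equation}\label{eq:urn}
x_t\sim\operatorname{Bernoulli}(q_t),\qquad q_{t+1}=q_t+\lambda_t(x_t-q_t).
\end{equation}
This is a P\'olya-type urn with steps tuned to make the martingale $q_t$ move as much as possible, in the spirit of \citet{mertens1977}. The test is $u\mapsto x_T-u$. Its conditional expectation before round $t$ is $u\mapsto q_t-u$, which points toward $q_t$.

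\subsubsection{Lower Bound for Two Classes}

\begin{theorem}[Two classes]\label{thm:binary}
For every $T\ge1$ and every randomized forecaster, the oblivious adversary~\eqref{eq:urn} gives
\[
\EE[\smCE(x,p)]\ge\sqrt{(T+1)/32}.
\]
The same bound holds for every $K\ge2$ if the adversary uses only the outcomes $e_0$ and $e_1$.
\end{theorem}

The proof is in Appendix~\ref{app:binary}. The constant is $1/\sqrt{32}>0.176$, compared with $9/155<0.059$ in \citet{ji2026}, whose oblivious adversary also has to simulate the forecaster.

\subsection{Multiclass Adversary}\label{sec:multi}
About $\delta^{-2}$ rounds are needed to locate an unknown mean to accuracy $\delta$, and in each of them a Lipschitz test can collect about $\delta^2$. Every region of size $\delta$ that the mean visits is thus worth a constant amount of error, provided the forecaster cannot undo it later. The following definition expresses this proviso.

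\paragraph{Tours.}
Let $Q=[-1,1]^d$. A \emph{cell} is an invertible affine map $A(y)=A(0)+L_Ay$ of $\RR^d$. Its \emph{center} is $A(0)$, its \emph{halo} is $A(3Q)$, and its norm is $\|z\|_A=\|L_A^{-1}z\|$.

\begin{definition}[Tour]\label{def:tour}
Let $\cC$ be a finite set of cells whose halos are disjoint subsets of $Q$. Fix a finite probability space with a filtration $(\cG_i)_{i=1}^M$. A \emph{tour} of $\cC$ consists of an adapted sequence $A_i\in\cC\cup\{\perp\}$ in which no cell occurs twice, and a martingale $(f_i)_{i=1}^M$ of Lipschitz fields $3Q\to\RR^d$. If $A_i\ne\perp$, we say that $A_i$ is \emph{visited}, and we require for all $q\in A_i(Q)$ and $p\in3Q$ that
\begin{align}
\ip{f_i(p)}{q-p}&\ge\ind\{p\notin A_i(2Q)\},\tag{T1}\label{T1}\\
\ip{f_i(p)}{q-p}&\ge\|q-p\|_B\quad\text{if $p\in B(3Q)$ and $B\in\cC\setminus\{A_i\}$.}\tag{T2}\label{T2}
\end{align}
We write $N=|\cC|$, $w=\max_A\|L_A\|$ and $\theta=\max_A\|L_A^{-1}\|\ge3$. The \emph{yield} $Y$ is the expected number of visited cells. The \emph{cost} $S$ is the maximum of $\theta$ and all values of $\|f_i(p)\|_1$. Finally, $\Lambda$ is the largest Lipschitz constant of any realization of any $f_i$.
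\end{definition}

Condition~\eqref{T1} charges the forecaster for missing the current cell. Condition~\eqref{T2} lets us run a second tour inside each cell of a first one. Algorithm~\ref{alg:tour} turns a tour into an oblivious adversary.

\begin{algorithm}[t]
\caption{Tour Adversary}\label{alg:tour}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a tour with $N$ cells, a block length $b$, a horizon $T\ge Nb$
\STATE Let $A_{\rm out}(y)=(1/K,\dots,1/K)+y/(6K^2)$, and sample the tour
\FOR{each visited cell $A$, in order}
\STATE Draw a uniform sign $\sigma_A\in\{-1,1\}$
\STATE Output $b$ independent outcomes with mean $A_{\rm out}(A(\sigma_Ae_d/2))$
\ENDFOR
\STATE Draw $I$ uniformly from $\{0,\dots,d\}$ and output $e_I$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\paragraph{Paying for Moves with Rare Deletions.}
If the mean is itself a martingale, as in~\eqref{eq:urn}, it makes only $O(\delta^{-2})$ moves of size $\delta$ in expectation. This leads to $\sqrt T$ in every dimension. To visit more cells we must change the field in predictable ways. A predictable change $H$ at a point $p$ becomes a martingale increment when multiplied by $1-\omega/\beta$, where $\omega$ is a coin that equals $1$ with small probability $\beta$. If $\omega=1$, the large vector $-H/\beta$ stays in the field forever. It does no harm as long as all later means $q$ satisfy $\ip{H}{q-p}\le0$. We therefore place the cells on a paraboloid and give $H$ a small component along the outward normal. The cells that violate the inequality then lie in a small cap, and the coin deletes them.

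\paragraph{Restoring Smoothness.}
The cells on the paraboloid are very thin in the normal direction, so the resulting field has a large Lipschitz constant. We cut each cell into nearly round pieces by running a tour of one dimension less inside it. We then nest the round tour inside itself many times, after which its own Lipschitz constant affects only a constant factor.

\subsubsection{Lower Bounds for Many Classes}
Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}[Many classes]\label{thm:main}
Let $K\ge3$ and $\gamma<\gamma_K$, with $\gamma_K$ as in~\eqref{eq:gamma}. There is $c=c(K,\gamma)>0$ such that, for every $T\ge1$, some distribution over outcome sequences gives
\[
\EE[\smCE(x,p)]\ge c\,T^{\gamma}
\]
for every randomized forecaster. In particular, $V^{\rm adp}_{T,K}\ge V^{\rm obv}_{T,K}=\Omega(T^{1-2/(K-1)})$.
\end{theorem}

Remark~\ref{rmk:dist} gives the following consequence.

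\begin{corollary}[Calibration distance]
Under the distribution of Theorem~\ref{thm:main}, every forecaster satisfies $\EE[\CalDist(x,p)]\ge\EE[\LowerCalDist(x,p)]\ge\frac c2T^\gamma$.
\end{corollary}

For ECE the Lipschitz constant is irrelevant, and the paraboloid alone gives a larger exponent.

\begin{theorem}[Classical calibration error]\label{thm:ece}
Let $K\ge3$ and $\gamma<1-2/(K+2)$. There is $c=c(K,\gamma)>0$ such that, for every $T\ge1$, some distribution over outcome sequences gives $\EE[\ECE(x,p)]\ge c\,T^\gamma$ for every randomized forecaster.
\end{theorem}

Thus average ECE $\varepsilon$ requires $\varepsilon^{-(K+2)/2+o(1)}$ rounds. This exponent is within a factor of two of the exponent $K+1$ achieved by the classical algorithms.

\paragraph{Proof Overview.}
The paraboloid tour visits about $R^{d-1}$ cells of width $R^{-1}$ and thickness $R^{-2}$, at cost about $R^2$. Take $R\approx\sqrt n$ and recurse on the dimension, ending with a planar random walk. This gives about $n^{D}$ round cells of size $1/n$ at cost about $n^2$, where $D=d-2+2^{3-d}$. After nesting, we have about $\delta^{-D}$ cells of size $\delta$, and both the cost and the Lipschitz constant are about $\delta^{-2}$. Blocks of $\delta^{-2}$ rounds then force error about $\delta^{-D}$ within $T\approx\delta^{-D-2}$ rounds, and $D/(D+2)=\gamma_K$.

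\section{A Nearly Matching Upper Bound}

\begin{theorem}[Upper bound]\label{thm:upper}
We have $V^{\rm adp}_{T,2}=O(\sqrt T)$, $V^{\rm adp}_{T,3}=O(\sqrt T\log(2T))$, and $V^{\rm adp}_{T,K}=O(T^{1-2/(K+1)})$ for $K\ge4$.
\end{theorem}

The case $K=2$ is due to \citet{qiao2024}. For $K\ge4$, Theorems~\ref{thm:main} and~\ref{thm:upper} show that average error $\varepsilon$ needs $\Omega(\varepsilon^{-(K-1)/2})$ rounds and is achievable in $O(\varepsilon^{-(K+1)/2})$ rounds.

\paragraph{Proof Overview.}
By the minimax argument of \citet{hart2025}, the forecaster may be assumed to know the conditional mean of each outcome. It rounds this mean without bias to a grid of spacing $\delta$. As in \citet{fishelson2025full}, unbiased rounding has only a second-order cost, here $\delta^2$ per round. Chaining bounds the remaining noise. The details are in Appendix~\ref{app:upper}.

\section{Conclusion}
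The minimax exponent of online smooth calibration with $K$ classes is $1-2/K+O(K^{-2})$, against both adaptive and oblivious adversaries. The $\sqrt T$ rate holds for two classes, holds up to a logarithm for three, and fails polynomially from five classes on. For four classes our bounds are $\Omega(\sqrt T)$ and $O(T^{3/5})$. The exact exponent for $K\ge4$ and the exact constant for $K=2$ remain open. We have also made no attempt to control how the constants depend on $K$.

\appendix

\section{Proofs of Main Results}

\subsection{Proof of Theorem~\ref{thm:binary}}\label{app:binary}

\begin{proof}
Since $\lambda_t\in[0,1]$, the process $q_t$ is a martingale in $[0,1]$, and $q_{T+1}=x_T$. It is independent of $\xi$. Let $v_t=\EE[q_t(1-q_t)]$. Then $v_1=1/4$ and $v_{t+1}=(1-\lambda_t^2)v_t$. Conditioning first on $(\xi,x_1,\dots,x_t)$ and then on $(\xi,x_1,\dots,x_{t-1})$ gives
\[
\EE[(x_T-p_t)(x_t-p_t)]=\EE[(q_{t+1}-p_t)(x_t-p_t)]=\EE[(q_t-p_t)^2]+\lambda_tv_t\ge\lambda_tv_t .
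\]
We have $\lambda_T=a_1$, and $\lambda_t+(1-\lambda_t^2)a_{T-t}=a_{T-t+1}$ for $t<T$. Backward induction therefore yields $\sum_{s\ge t}\lambda_sv_s=a_{T-t+1}v_t$. The test $u\mapsto x_T-u$ lies in $\cF$, so $\EE[\smCE]\ge a_T/4$. Finally, $a_{n+1}^2\ge a_n^2+1/2$ gives $a_T^2\ge(T+1)/2$. For $K>2$, apply the same test to the first coordinate.
\end{proof}

\subsection{Operations on Tours}

\begin{lemma}[Nesting]\label{lem:nest}
Let $\cT$ and $\cT'$ be tours in $\RR^d$, and mark the parameters of $\cT'$ with primes. There is a tour $\cT\circ\cT'$ of the cells $A\circ B$, for $A\in\cC$ and $B\in\cC'$, with yield $YY'$, cost at most $3SS'$, and Lipschitz constant at most $2S'\Lambda+\theta^2(\Lambda'+S')$.
\end{lemma}

\begin{proof}
The halo of $A\circ B$ lies in $A(Q)$, and the new halos are disjoint. For each $A\in\cC$, take an independent copy $(B^A_j,g^A_j)_{j=1}^{M'}$ of $\cT'$, and put $g^A_0=\EE[g^A_1]$. The new steps are the pairs $(i,j)$ in lexicographic order. Step $(i,j)$ visits $A_i\circ B^{A_i}_j$, unless one of the two factors is $\perp$. By independence, the yield is $YY'$.

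At step $(i,j)$, let the clock $\tau_A$ equal $j$ if $A=A_i$, equal $M'$ if $A\in\{A_1,\dots,A_{i-1}\}$, and equal $0$ otherwise. The new filtration is generated by $\cG_i$ and by each copy up to its clock. With $\chi(y)=\min\{1,(3-\|y\|)_+\}$, define
\[
F_{i,j}(p)=2S'f_i(p)+\sum_{A\in\cC}L_A^{-\top}(\chi g^A_{\tau_A})(A^{-1}p),
\]
where $\chi g$ is extended by zero outside $3Q$. Each term is a martingale, because the copies are independent of each other and of $\cT$. The term indexed by $A$ is supported in the halo of $A$. It has $\ell_1$ norm at most $\theta S'$ and Lipschitz constant at most $\theta^2(\Lambda'+S')$. Since the halos are disjoint and $\theta\theta'\le SS'$, the stated bounds follow.

It remains to check~\eqref{T1} and~\eqref{T2}. Let $q\in A_i(B^{A_i}_j(Q))\subseteq A_i(Q)$. There are three cases.
\begin{itemize}
\item Suppose $p$ lies in the halo of some $A\ne A_i$. Then
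\[
\ip{F_{i,j}(p)}{q-p}\ge2S'\max\{1,\|q-p\|_A\}-S'\|q-p\|_A\ge S'\max\{1,\|q-p\|_A\}.
\]
This suffices because $\|\cdot\|_{A\circ B}\le S'\|\cdot\|_A$.
\item Suppose $p\in A_i(2Q)$. The first term contributes a nonnegative amount and $\chi(A_i^{-1}p)=1$. Both conditions are then inherited from $\cT'$.
\item Otherwise, the first term contributes at least $2S'$ and the sum contributes a nonnegative amount. The point $p$ lies in no new halo, so~\eqref{T2} is vacuous.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Elementary tours]\label{lem:elem}
\leavevmode
\begin{enumerate}
\item[(a)] For any $\cC$ as in Definition~\ref{def:tour}, any random choice of one cell $A_1\in\cC$ is a one-step tour for a suitable field.
\item[(b)] A tour in $\RR^{d-1}$ of cost $S$ gives a tour in $\RR^d$ of the cells $(y,\zeta)\mapsto(A(y),\zeta/3)$, with the same yield and cost at most $12S$.
\item[(c)] For integers $n\to\infty$, there are tours in $\RR^2$ with $L_A=I/(10n)$ for all cells, $N=O(n^2)$, $S=O(n^2)$ and $Y\ge n^{2-o(1)}$.
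\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(y)$ be the vector from $y$ to its Euclidean projection onto $Q$. Then $\ip{\psi(y)}{y'-y}\ge|\psi(y)|^2\ge\ind\{y\notin2Q\}$ for all $y'\in Q$.

(a) Take $f_1(p)=CL_{A_1}^{-\top}\psi(A_1^{-1}p)$, where $C\ge1$ exceeds $\|q-p\|_B$ for all $p,q\in3Q$ and $B\in\cC$.

(b) Use the field $(v,z)\mapsto(4f_i(v),3\psi(3z))$, with the one-dimensional $\psi$. Its norm is at most $4S+24\le12S$. Both components contribute nonnegative amounts, and~\eqref{T1} follows. In~\eqref{T2}, the last coordinate of $q-p$ has size at most $4$ in the norm of the new cell. The first component contributes at least $4$ by the old~\eqref{T1}, and it bounds the other coordinates by the old~\eqref{T2}.

(c) Take the cells $y\mapsto(7z+y)/(10n)$ for $z\in\{-n,\dots,n\}^2$. Run a simple random walk $Z_i$ from the origin for $M=\lfloor n^2/\log^2n\rfloor$ steps, stopped if $\|Z_i\|=n$. At step $i$, visit the cell of $Z_i$ unless it has been visited before. The expected number of distinct sites of an unstopped planar walk of $M$ steps is $(\pi+o(1))M/\log M$~\citep{dvoretzky1951}. By Doob's inequality, the walk is stopped with probability at most $M/n^2\le1/\log^2n$. Hence $Y\ge n^{2-o(1)}$.

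Let $\phi:\RR\to\RR$ equal $7k$ on $[7k-1,7k+1]$ for each $k\in\ZZ$, and interpolate linearly in between. Applying $\phi$ to each coordinate, set
\[
f_i(p)=10n\big(7Z_i-\phi(10np)\big).
\]
This is a martingale of norm $O(n^2)$. Put $s=10np-7Z_i$. Since $\phi$ vanishes on $[-1,1]$ and differs from the identity by at most $1$, we get $\ip{f_i(p)}{q-p}\ge(\|s\|-1)_+^2$ for $q\in A_i(Q)$. This gives~\eqref{T1}. In the halo of another cell $B$ we have $\|s\|\ge4$, so $(\|s\|-1)^2\ge\|s\|+1\ge\|q-p\|_B$. This gives~\eqref{T2}.
\end{proof}

\begin{lemma}[From tours to lower bounds]\label{lem:reduce}
Let $\cT$ be a tour in $\RR^d$, and let $\delta\le1$ satisfy $\|L_Ae_d\|\le\delta$ for all its cells. If $T\ge N\delta^{-2}$, then Algorithm~\ref{alg:tour} with $b=\lfloor\delta^{-2}\rfloor$ gives, for every forecaster,
\[
\EE[\smCE(x,p)]\ge\frac{c_K\,Y}{\delta^2(S+\Lambda+\theta^2)},\qquad
\EE[\ECE(x,p)]\ge\frac{c_K\,Y}{\delta^2S},
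\]
where $c_K>0$ depends only on $K$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:elem}(a), there is a tour $\cT_{\rm out}$ that visits the single cell $A_{\rm out}$. There is also a tour $\cT_{\rm in}$ that visits one of the two cells $y\mapsto\pm e_d/2+y/8$, chosen uniformly. By Lemma~\ref{lem:nest}, the tour $\cT^*=\cT_{\rm out}\circ(\cT\circ\cT_{\rm in})$ has cost $S^*=O(S)$ and Lipschitz constant $\Lambda^*=O(S+\Lambda+\theta^2)$. Each $A\in\cC$ gives rise to two cells $A^+$ and $A^-$ of $\cT^*$. Algorithm~\ref{alg:tour} plays one block at the center of each cell visited by $\cT^*$. Call these rounds \emph{active}. We may draw a block of outcomes for every cell of $\cT^*$ in advance, independently of the tour. Let $f^*$ be the final field of $\cT^*$.

\emph{Misses are charged.} Consider a given position in the block played at step $i$ of $\cT^*$, on the event that this step visits a cell. Let $t$ be the corresponding round. Both $p_t$ and $x_t$ are determined by the tour up to step $i$, the blocks drawn in advance, and $\xi$. We may therefore replace $f^*$ by the field $f_i^*$ of step $i$ in the expectation of $\ip{f^*(p_t)}{x_t-p_t}$. We may then replace the fresh outcome $x_t$ by its mean, the center of the current cell $A^{\sigma_A}$. By~\eqref{T1}, the expected score of $f^*$ in the active rounds is at least the expected number of active rounds with $p_t\notin A^{\sigma_A}(2Q)$.

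\emph{Misses are frequent.} Condition on the run of $\cT$, on $\xi$, and on the signs and blocks belonging to cells of $\cT$ other than a visited cell $A$. The sign $\sigma_A$ is still uniform. Each forecast in the block of $A$ is now a function of fewer than $b$ independent outcomes with mean $A^{\sigma_A}(0)$. The two possible means differ by at most $\delta/(6K^2)$ in $\ell_\infty$, and both give every class probability at least $1/(2K)$. Their Kullback--Leibler divergence is at most their $\chi^2$-divergence, which is at most
\[
2K(d+d^2)\frac{\delta^2}{36K^4}\le\frac{\delta^2}{36}.
\]
By Pinsker's inequality, the two laws of the forecast are within total variation $1/2$. The sets $A^+(2Q)$ and $A^-(2Q)$ are disjoint, so the forecast misses with probability at least $1/4$. Hence the expected score of $f^*$ in the active rounds is at least $Yb/4$.

\emph{The remaining rounds do no harm.} Let $\nu_0=-(1,\dots,1)$ and $\nu_k=e_k$ for $1\le k\le d$. Then $\sum_k\nu_k=0$, and $\ip{\nu_k}{e_k-p}\ge\|e_k-p\|$ for all $p\in\Delta$ and all $k$. Consider the test $F=f^*+S^*\nu_I$. Its score is nonnegative in each round after the active ones. The active rounds are independent of $I$, so the added term has expected score zero in them. The expected score of $F$ is therefore at least $Yb/4\ge Y/(8\delta^2)$. Since $F$ has norm at most $KS^*$ and Lipschitz constant at most $\Lambda^*$, both claims follow by rescaling $F$.
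\end{proof}

\subsection{The Pruned Paraboloid}

\begin{lemma}\label{lem:parab}
Let $d\ge2$, let $\ell$ be a sufficiently large integer, and put $R=\ell^32^\ell$ and $P=\diag(R,\dots,R,R^2)$. There is a tour in $\RR^d$ with
\[
N=2^{(d-1)\ell},\qquad Y\ge N/2,\qquad S\le\ell^{O(1)}R^2 .
\]
Every cell has linear part $UP^{-1}$ for some matrix $U$ with $Ue_d=e_d$ and $\|U\|,\|U^{-1}\|=O(1)$.
\end{lemma}

\begin{proof}
Let $m=d-1$. All implied constants depend only on $d$. We work with the box $PQ$ in place of the ambient cube $Q$, and rescale at the end.

\medskip\noindent\emph{Step 1: the cells.}
A \emph{leaf} is a string $i=(i_\ell,\dots,i_1)$ with $i_j\in\{0,1\}^m$. The leaves, in lexicographic order, are the steps of the tour. Let $\hgt(i,i')$ be the largest $j$ with $i_j\ne i'_j$, and let $\hgt(i,i)=0$. This is an ultrametric. For $j\ge0$, the set $[i]_j=\{i':\hgt(i,i')\le j\}$ is an interval of leaves. If $j\le\ell$, we call it a \emph{node of height $j$}. Put
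\[
u_i=\ell\sum_{j=1}^\ell(\ell+j)2^j\,i_j\in\RR^m .
\]
Since $(\ell+j)2^j-\sum_{j'<j}(\ell+j')2^{j'}\ge2^j$, distinct leaves satisfy
\begin{equation}\label{eq:sep}
\ell\,2^{\hgt(i,i')}\le|u_i-u_{i'}|\le4\sqrt m\,\ell^2\,2^{\hgt(i,i')}.
\end{equation}
The cell of leaf $i$ is $C_i(y,\zeta)=(u_i+y,\ |u_i|^2+2\ip{u_i}{y}+\zeta)$. For $q=(u,z)\in\RR^m\times\RR$, let $h(q)=z-|u|^2$ be its height above the paraboloid. Then
\begin{equation}\label{eq:inv}
C_i^{-1}q=\big(u-u_i,\ |u-u_i|^2+h(q)\big).
\end{equation}
In particular, $|u-u_i|=O(1)$ and $|h(q)|=O(1)$ on the halo of $C_i$. For large $\ell$ the halos are disjoint subsets of $PQ$.

\medskip\noindent\emph{Step 2: the deletions.}
Set
\[
r=\lceil2\log_2\ell\rceil,\qquad
\epsilon=\frac{1}{2(\ell+1)2^{mr}},\qquad
r'=\Big\lceil\log_2\frac{\ell^2}{\epsilon}\Big\rceil,\qquad
\beta=\frac{1}{2(\ell+1)2^{m(r+r')}} .
\]
Both $1/\epsilon$ and $1/\beta$ are $\ell^{O(1)}$. Each node $I$ has an independent coin $\omega_I\sim\operatorname{Bernoulli}(\beta)$, and $\cG_i$ is generated by the coins with $\min I\le i$. The \emph{shadow} of a node $I$ of height $j$ is
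\[
\{i\ge\min I:\ \hgt(i,\min I)\le j+r+r'\}.
\]
Step $i$ visits $C_i$ unless $i$ lies in the shadow of a node with $\omega_I=1$. This rule is adapted. A leaf lies in the shadows of at most $2^{m(r+r')}$ nodes of each height, so it is visited with probability at least $1/2$. Thus $Y\ge N/2$.

\medskip\noindent\emph{Step 3: a partition adapted to one forecast.}
In Steps 3 to 6 we fix $p\in P(3Q)$ and construct the martingale at this one point. Let $v\in\RR^m$ consist of the first $m$ coordinates of $p$, and put
\[
h=h(p),\qquad\rho_i=\big(|u_i-v|^2+|h|\big)^{1/2}.
\]
Let the leaf $s$ minimize $\rho_s$. Let $k_0$ be the least nonnegative integer with $\rho_s\le\ell2^{k_0}$, and let $k(i)=\max\{k_0,\hgt(s,i)\}$. The choice of $s$ gives $|u_i-v|\ge|u_i-u_s|/2$. Also $\rho_s\le\rho_i\le\rho_s+|u_i-u_s|$. With~\eqref{eq:sep}, these give
\begin{align}
|u_i-v|&\ge\ell\,2^{\hgt(s,i)-1}\quad\text{if }i\ne s,\label{eq:far}\\
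\rho_i&=O(\ell^22^{k(i)}),\qquad\text{and}\qquad\rho_i\ge\ell\,2^{k(i)-1}\quad\text{if }k(i)\ge1.\label{eq:rho}
\end{align}
By the ultrametric property, $k$ is constant on $[i]_{(k(i)-r)_+}$. These sets therefore partition the leaves into consecutive intervals $J_1,\dots,J_{\bar a}$, as in a Whitney decomposition. The leaves with a given value $k$ lie in $[s]_k$, so they form at most $2^{mr}$ of the intervals. Since $k$ takes at most $\ell+1$ values, $\bar a\le1/(2\epsilon)$. Let $J_{a_0}$ be the interval containing $s$.

\medskip\noindent\emph{Step 4: target vectors.}
For $\lambda\in\RR$ and $g\in\RR^m$, let $W(\lambda,g)=(g-2\lambda v,\lambda)\in\RR^d$. For $q=(u,z)$, direct expansion gives
\begin{equation}\label{eq:W}
\ip{W(\lambda,g)}{q-p}=\lambda\big(|u-v|^2+h(q)-h\big)+\ip{g}{u-v}.
\end{equation}
We assign to $J_a$ the vector $W_a=W(\lambda_a,g_a)$, where
\[
\lambda_a=\lambda^*-\epsilon(a-a_0),\qquad g_a=5(u_{\min J_a}-v).
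\]
The value of $\lambda^*$, and one exception to the formula for $g_a$, are as follows.
\begin{itemize}
\item If $k_0\ge1$, take $\lambda^*=-1$ when $h\ge0$ and $\lambda^*=1$ when $h<0$.
\item If $k_0=0$, then $J_{a_0}=\{s\}$, and we choose $\lambda^*$ and $g_{a_0}$ by specifying $W_{a_0}$. Let $y=C_s^{-1}p$. If $\|y\|<2$, take $W_{a_0}=0$. Otherwise pick a coordinate $c$ with $|y_c|\ge2$ and take $W_{a_0}=-\operatorname{sign}(y_c)L_{C_s}^{-\top}e_c$. In the latter case $\ip{W_{a_0}}{q-p}\ge1$ for all $q\in C_s(Q)$. The vector $L_{C_s}^{-\top}e_c$ equals $W(0,e_c)$ for $c<d$ and $W(1,2(v-u_s))$ for $c=d$. Hence $|\lambda^*|\le1$ and $|g_{a_0}|\le2\ell$.
\end{itemize}
In both cases $|\lambda_a-\lambda^*|\le1/2$ and $|\lambda_a|\le3/2$. We claim that
\begin{equation}\label{eq:margin}
\ip{W_a}{q-p}\ge\rho_i^2/3\qquad\text{if } i\in J_a,\ k(i)\ge1,\ q\in C_i(Q).
\end{equation}
Write $q=(u,z)$. By~\eqref{eq:sep}, \eqref{eq:rho} and the choice of $r$, we have $\rho_i\ge\ell$, and both $|u-u_i|$ and $|u_{\min J_a}-u_i|$ are $O(2^{k(i)})=O(\rho_i/\ell)$. So~\eqref{eq:W} gives
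\[
\ip{W_a}{q-p}=(5+\lambda_a)|u_i-v|^2-\lambda_ah+O(\rho_i^2/\ell).
\]
If $k_0\ge1$, then $-\lambda_ah\ge|h|/2$. If $k_0=0$, then $i\ne s$, and~\eqref{eq:far} gives $|h|\le\ell^2\le|u_i-v|^2$. In either case the first two terms sum to at least $\rho_i^2/2$. This proves~\eqref{eq:margin} for large $\ell$.

\medskip\noindent\emph{Step 5: a coin for each change of target.}
For $a\ge2$, let
\[
H_a=W_a-W_{a-1}=W(-\epsilon,\ g_a-g_{a-1}).
\]
Let $\kappa$ be the larger of the values of $k$ on $J_{a-1}$ and $J_a$. One of these two adjacent intervals is a node of height $(\kappa-r)_+$. Hence $\min J_a$ is the first leaf of a node of that height, which we call $I_a$. We claim that
\begin{equation}\label{eq:harmless}
\begin{gathered}
\text{if $i\ge\min J_a$ is outside the shadow of $I_a$,}\\
\text{then $i\ne s$ and $\ip{H_a}{q-p}<0$ for all $q\in C_i(Q)$.}
\end{gathered}
\end{equation}
Such a leaf has $\hgt(i,\min J_a)>\kappa+r'$, while $\hgt(s,\min J_a)\le\kappa$. Thus $\hgt(s,i)>\kappa+r'$, and~\eqref{eq:far} gives
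\[
|u_i-v|\ge\ell\,2^{\kappa+r'}\ge\ell^32^\kappa/\epsilon .
\]
On the other hand, $|h|\le\ell^24^\kappa$, and $|g_a-g_{a-1}|=O(\ell^22^\kappa)$ by~\eqref{eq:rho} and Step 4. Substituting into~\eqref{eq:W} yields
\[
\ip{H_a}{q-p}=-\epsilon|u_i-v|^2\big(1+O(1/\ell)\big)<0 .
\]

\medskip\noindent\emph{Step 6: the martingale at $p$.}
Define
\[
F_i=6W_1+6\sum_{a\ge2:\ \min J_a\le i}\Big(1-\frac{\omega_{I_a}}{\beta}\Big)H_a .
\]
This is a martingale, since $\omega_{I_a}$ is revealed exactly at step $\min J_a$. For $i\in J_a$, the sum telescopes to
\[
F_i=6W_a-\frac6\beta\sum_{a'=2}^{a}\omega_{I_{a'}}H_{a'} .
\]
Suppose $i$ is visited. Then $i$ is outside the shadow of every $I_{a'}$ with $\omega_{I_{a'}}=1$. If $k(i)\ge1$, then~\eqref{eq:margin} and~\eqref{eq:harmless} give $\ip{F_i}{q-p}\ge2\rho_i^2>1$ for all $q\in C_i(Q)$. If $k(i)=0$, then $i=s$. By~\eqref{eq:harmless}, all coins in the last sum are then zero, and $F_i=6W_{a_0}$.

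Suppose in addition that $p$ lies in the halo of $C_{i'}$ for some $i'\ne i$. Then $\rho_{i'}=O(1)$, so $s=i'$ and $k(i)\ge1$. For $q\in C_i(Q)$, \eqref{eq:inv} gives
\[
\|q-p\|_{C_{i'}}\le\|C_{i'}^{-1}q\|+3\le\big(1+O(1/\ell)\big)\rho_i^2<2\rho_i^2 .
\]
In summary, whenever $i$ is visited, one of the following holds:
\begin{itemize}
\item $F_i=0$ and $p$ lies in the interior of $C_i(2Q)$;
\item for all $q\in C_i(Q)$, the number $\ip{F_i}{q-p}$ is strictly larger than $1$, and also strictly larger than $\|q-p\|_{C_{i'}}$ if $p$ lies in the halo of another cell $C_{i'}$.
\end{itemize}
Finally, $|v|$ and $|g_a|$ are $O(R)$, so $\|PW_a\|_1=O(R^2)$. Therefore $\|PF_i\|_1=O(R^2\bar a/\beta)\le\ell^{O(1)}R^2$, uniformly in $p$.

\medskip\noindent\emph{Step 7: gluing and rescaling.}
There are finitely many leaves and coin outcomes, the sets $C_i(Q)$ are compact, and the halos are closed. Hence the vectors $F_i$ built for $p$ satisfy~\eqref{T1} and~\eqref{T2} at every point of some deterministic open neighborhood of $p$. Cover $P(3Q)$ by finitely many such neighborhoods, and combine their martingales with a Lipschitz partition of unity subordinate to the cover. The coins and the visited cells do not depend on $p$. The martingale property, the norm bound, \eqref{T1} and~\eqref{T2} are all preserved by these convex combinations. We obtain a martingale of Lipschitz fields $\tilde f_i$ on $P(3Q)$.

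The required tour has the cells $P^{-1}C_i$ and the fields $f_i(p)=P\tilde f_i(Pp)$. This change of variables preserves both sides of~\eqref{T1} and~\eqref{T2}. The linear part of $P^{-1}C_i$ is $UP^{-1}$ with
\[
U=\begin{pmatrix}I&0\\2u_i^\top/R&1\end{pmatrix}.
\]
Since $|u_i|\le R$, the matrix $U$ has the stated properties and $\theta=O(R^2)$. Thus $S\le\ell^{O(1)}R^2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:ece}}\label{app:main}

We first make the cells round.

\begin{lemma}[Round tours]\label{lem:round}
Let $d\ge2$ and $D_d=d-2+2^{3-d}$. For real $n\to\infty$, there are tours in $\RR^d$ with
\[
N\le n^{D_d+o(1)},\quad Y\ge n^{D_d-o(1)},\quad w\le n^{-1+o(1)},\quad\theta\le n^{1+o(1)},\quad S\le n^{2+o(1)} .
\]
\end{lemma}

\begin{proof}
The case $d=2$ is Lemma~\ref{lem:elem}(c). For $d\ge3$, let $\cT$ be the tour of Lemma~\ref{lem:parab} with $\ell=\lceil\frac12\log_2n\rceil$, so that $R=n^{1/2+o(1)}$. By induction, take the tour in $\RR^{d-1}$ with parameter $\sqrt n$, and extend it to a tour $\cT'$ in $\RR^d$ by Lemma~\ref{lem:elem}(b). Both $\cT$ and $\cT'$ have cost at most $n^{1+o(1)}$, so $\cT\circ\cT'$ has cost at most $n^{2+o(1)}$. Its number of cells and its yield have exponent $(d-1)/2+D_{d-1}/2=D_d$. Its linear parts have the form
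\[
U\diag\big(R^{-1}L',\ R^{-2}/3\big),\qquad\text{where }\|L'\|\le n^{-1/2+o(1)}\text{ and }\|(L')^{-1}\|\le n^{1/2+o(1)} .
\]
This gives the bounds on $w$ and $\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $D=D_d$, so that $\gamma_K=D/(D+2)$. We may assume $\gamma>0$. Choose $\eta\in(0,1)$ with $(D-4\eta)/(D+2)\ge\gamma$. By Lemma~\ref{lem:round}, we can fix $n>1$ and a tour $\cT$ with
\[
N\le n^{D+\eta},\qquad Y\ge n^{D-\eta},\qquad w\le n^{-1+\eta},\qquad Z:=\max\{3S,\theta^2\}\le\tfrac12n^{2+\eta}.
\]
Its Lipschitz constant $\Lambda$ is finite and depends only on $K$ and $\gamma$.

Let $\cT_1=\cT$ and $\cT_j=\cT\circ\cT_{j-1}$, and mark the parameters of $\cT_j$ with the subscript $j$. By Lemma~\ref{lem:nest}, $\cT_j$ has $N^j$ cells and yield $Y^j$. Moreover $w_j\le w^j$, $\theta_j^2\le Z^j$, $S_j\le Z^j$, and
\[
\Lambda_j\le Z\Lambda_{j-1}+(2\Lambda+\theta^2)Z^{j-1}.
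\]
Hence $S_j+\Lambda_j+\theta_j^2\le CjZ^j\le Cn^{(2+\eta)j}$, where $C$ depends only on $K$ and $\gamma$.

Given $T\ge n^{D+2}$, let $j$ be the largest integer with $n^{(D+2)j}\le T$, and put $\delta=n^{-(1-\eta)j}$. Then $w_j\le\delta$ and $N^j\delta^{-2}\le T$. Lemma~\ref{lem:reduce} applied to $\cT_j$ gives
\[
\EE[\smCE(x,p)]\ge\frac{c_K}{C}\,n^{(D-\eta)j+2(1-\eta)j-(2+\eta)j}
=\frac{c_K}{C}\,n^{(D-4\eta)j}
\ge\frac{c_K}{C}\Big(\frac{T}{n^{D+2}}\Big)^{\gamma}.
\]
The finitely many horizons $T<n^{D+2}$ are covered by Theorem~\ref{thm:binary}, after decreasing the constant. The last assertion of the theorem holds because $1-2/(K-1)<\gamma_K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ece}]
For large $T$, take the tour of Lemma~\ref{lem:parab} with the largest $\ell$ such that $NR^4\le T$. Then $R=T^{1/(d+3)+o(1)}$. Every cell has $L_Ae_d=R^{-2}e_d$, so Lemma~\ref{lem:reduce} applies with $\delta=R^{-2}$. It gives
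\[
\EE[\ECE(x,p)]\ge\frac{c_KNR^4}{2S}\ge R^{d+1-o(1)}=T^{1-2/(K+2)-o(1)} .
\]
Small horizons are covered by Theorem~\ref{thm:binary} and $\ECE\ge\smCE$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $n=2^J$, and restrict the forecasts to $G=\Delta\cap n^{-1}\ZZ^d$. The game is then finite. By von Neumann's minimax theorem, it suffices to respond to a known randomized adaptive adversary. The forecaster can then compute $q_t=\EE_{t-1}[x_t]$, where $\EE_{t-1}$ conditions on the history before round $t$.

Let $\sigma_k$ be the sum of the first $k$ coordinates of $q_t$, and draw a fresh uniform $U\in[0,1)$. The forecaster predicts the point $p_t$ whose $k$th coordinate is
\[
\big(\lfloor n\sigma_k+U\rfloor-\lfloor n\sigma_{k-1}+U\rfloor\big)/n .
\]
Then $p_t\in G$, $\EE_{t-1}[p_t]=q_t$ and $\|p_t-q_t\|\le1/n$. Given the history, $p_t$ and $x_t$ are independent. So every fixed $f\in\cF$ satisfies
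\begin{equation}\label{eq:drift}
\EE_{t-1}\ip{f(p_t)}{x_t-p_t}=\EE_{t-1}\ip{f(p_t)-f(q_t)}{q_t-p_t}\le n^{-2}.
\end{equation}

Let $\Pi_j$ round each coordinate down to a multiple of $2^{-j}$; it maps $\Delta$ into $\Delta$. For $p\in G$ we have $f(p)=\sum_{j=0}^J\varphi_j(\Pi_jp)$, where $\varphi_0=f$ and $\varphi_j(z)=f(z)-f(\Pi_{j-1}z)$. Moreover $\|\varphi_j(z)\|_1\le2^{-j}$ for $z\in\Pi_jG$. For such $z$, define
\[
X_t^{j,z}=\ind\{\Pi_jp_t=z\}(x_t-p_t),\qquad M_{j,z}=\sum_{t=1}^T\big(X_t^{j,z}-\EE_{t-1}X_t^{j,z}\big).
\]
These vectors do not depend on $f$, and~\eqref{eq:drift} gives
\[
\smCE(x,p)\le\frac{T}{n^2}+\sum_{j=0}^J2^{-j}\sum_{z\in\Pi_jG}|M_{j,z}| .
\]
Martingale increments are orthogonal and $|x_t-p_t|^2\le2$, so $\sum_z\EE|M_{j,z}|^2\le2T$ for each $j$. The set $\Pi_jG$ has $O(2^{jd})$ points. The Cauchy--Schwarz inequality now yields
\[
\EE[\smCE(x,p)]\le T4^{-J}+O(\sqrt T)\sum_{j=0}^J2^{j(d/2-1)} .
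\]
Take $J=\lceil(\log_2T)/(d+2)\rceil$. The right-hand side is $O(\sqrt T)$ for $d=1$, $O(\sqrt T\log(2T))$ for $d=2$, and $O(T^{d/(d+2)})=O(T^{1-2/(K+1)})$ for $d\ge3$.
\end{proof}

\end{document}
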